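# THE MEAN-SQUARED-ERROR PRICE OF ROBUST AGGREGATION UNDER FIXED AND ADAPTIVE QUERYING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust aggregation can lower the mean-squared error (MSE) of a benchmark estimate when one amplified residual dominates the sample, and can raise it otherwise. We determine this trade-off up to universal constants, over all rules that aggregate $k\ge4$ square-integrable contributions with a common mean. A rule has *protection* $g$ at *premium* $\varepsilon$ if, for all independent contributions, its MSE relative to the plain mean is at most $1+\varepsilon-gL$. Here $L\in[0,1]$ measures the share of variance due to a single dominant observation. The smallest premium has order $e^{-4/g}$ when $k\ge e^{4/g}$, and we also find its order for smaller $k$. For small $g$ and large $k$, it is attained by Lee–Valiant aggregation with a calibration mass computed from the sample skewness. A fixed mass below one pays at least order $g^2/\log(1/g)$ as $k\to\infty$. If the relative MSE must also stay below $1+\varepsilon$ for all adapted contributions with a common conditional mean, the smallest premium has order $g$. Adaptivity therefore changes the price from exponentially small to linear. These results cover fixed and predictable surrogates, and do not cover terminal refitting.

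## 1 INTRODUCTION

A benchmark score can be estimated from a few queries by correcting a surrogate's predictions with inverse-probability-weighted residuals. A wrong prediction on a rarely queried question then produces one very large contribution. The ASA-LV estimator (Anonymous, 2027) downweights such contributions by Lee–Valiant (LV) aggregation. Its experiments use the fixed calibration mass $c=\log(10)/3$ and report lower root-mean-square error than several other aggregation rules.

The theory in that paper bounds deviations. It makes no MSE comparison with the plain mean of the contributions, and it lists a data-driven choice of $c$ as future work. Since the plain mean is admissible, some loss must accompany any gain. The statistical question is how small that loss can be, and whether adaptive querying changes the answer.

We answer this question in three parts. First, for independent contributions, we prove a lower bound on the worst-case loss of every aggregation rule. For large budgets, gaining a fraction $g$ on outlier-dominated data costs at least order $e^{-4/g}$. Second, we match the bound by choosing the LV mass from the data. The resulting guarantee holds for all independent finite-variance contributions with a common mean. Third, we construct an adapted process on which every rule with such protection loses a constant multiple of what it gains. A version of this process arises from a binary benchmark under an exploration floor.

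## 2 RELATED WORK

The terms premium and protection come from Anscombe (1960), who compared outlier rules under a normal model and its contaminations. Hodges & Lehmann (1952) and Bickel (1983) study the trade-off between maximum risk and performance under a prior or at a point. Searls (1966), Fuller (1991) and Rivest (1994) show that Winsorizing can reduce MSE for skewed populations, given a suitable threshold or family of distributions. Su et al. (2020) shrink importance weights to minimize an MSE bound. Our premium is a worst case over all finite-variance laws, and our lower bounds apply to all rules.

Catoni (2012), Devroye et al. (2016), Lee & Valiant (2022) and van Parys & Zwart (2026) optimize deviation probabilities rather than MSE. Lee and Valiant observe that their unsaturated estimator subtracts a multiple of the ratio of third to second moments, and that rare Bernoulli events are an extremal case. We use both observations. Anonymous (2027) extends their deviation bound to adapted sequences.

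Two of our tools are classical. The lower bound for independent data uses the Cramér–Rao method of Hodges & Lehmann (1951). The upper bound uses a leave-one-out form of the Poisson identity of Hudson (1978). The exponential scale reflects the link between Poisson admissibility and recurrence (Johnstone, 1984), and has the same form as the binding energy of a shallow two-dimensional well (Simon, 1976). To our knowledge, the matching nonparametric rule and the separation between independent and adapted data are new.

## 3 PROBLEM FORMULATION

Fix $k\ge4$. Let $\mathcal A$ be the class of square-integrable sequences $W=(W_1,\dots,W_k)$, adapted to a filtration $(\mathcal H_t)$, such that $\mathbb E[W_t\mid\mathcal H_{t-1}]=\mu$ for a constant $\mu$ and

$$V=\sum_t\mathbb E(W_t-\mu)^2>0.$$

Let $\mathcal I\subset\mathcal A$ consist of the sequences with independent, not necessarily identically distributed, coordinates.

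In benchmark evaluation with replacement, question $I_t$ is drawn from a distribution $Q_t$ on $n$ questions with answers $y_i$. A surrogate $f$ with mean $\bar f$ gives the contribution

$$W_t=\bar f+\frac{y_{I_t}-f(I_t)}{nQ_t(I_t)}.$$

If the surrogate and query distributions are fixed in advance, the contributions are independent. If they are updated predictably, the contributions are adapted with conditional mean equal to the benchmark accuracy.

A *rule* is a measurable function $T:\mathbb R^k\to\mathbb R$. The plain mean $\bar W$ has MSE $V/k^2$, so the relative MSE of $T$ is

$$R=k^2\,\mathbb E(T(W)-\mu)^2/V.$$

For a vector $y$, let $y^{(i)}$ omit coordinate $i$, and let $\|\cdot\|$ be the Euclidean norm. Define

$$\Omega(y)=\max_i\big(|y_i|-\|y^{(i)}\|\big)_+^2,\qquad L=\mathbb E\,\Omega(W-\bar W\mathbf 1)/V\in[0,1].$$

Thus $\Omega$ is positive when one residual exceeds the norm of all the others. It is continuous, so the other residuals need not vanish. If $w$ is a constant vector plus $xe_t$, then $\Omega(w-\bar w\mathbf 1)=\omega_kx^2$, where

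$$\omega_k=\frac{(k-1-\sqrt{k-1})^2}{k^2}\ge\max\Big\{\frac1{10},\,1-\frac3{\sqrt k}\Big\}.$$

For iid Bernoulli$(p)$ contributions, $L=\omega_k\{(1-p)^{k-2}+p^{k-2}\}$. This tends to $e^{-\lambda}$ when $p=\lambda/k$ and $k\to\infty$.

For $0<g\le1$, we consider the requirements

$$R\le1+\varepsilon-gL\quad\text{on }\mathcal I, \tag{1}$$

$$R\le1+\varepsilon\quad\text{on }\mathcal A. \tag{2}$$

Let $\varepsilon_{\rm ind}(g,k)$ be the infimum of the $\varepsilon$ for which some rule satisfies (1). Let $\varepsilon_{\rm ad}(g,k)$ be the infimum for which some rule satisfies both (1) and (2). The plain mean shows that both are at most $g$.

## 4 A SKEWNESS-CALIBRATED LEE–VALIANT ESTIMATOR

**The correction.** For $y\ne0$, write $M(y)=\|y\|^2$ and $u(y)=\sum_iy_i^3/M(y)$, and set $M(0)=u(0)=0$. Note that $|u|\le\max_i|y_i|\le\sqrt M$. With pilot $p$ and mass $c<1$, LV aggregation returns $\bar w-(c/k)\,u(w-p\mathbf 1)$.

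**The mass.** Fix $0<a\le1/3$ and define, for $0\le s\le1$,

$$s_0=\max\{e^{2-1/a},k^{-1/2}\},\qquad \phi(s)=\frac1{1/a+\log\max(s,s_0)},\qquad \phi_0=\phi(s_0)\le\frac12 .$$

Put $h(y)=\phi\big(|u(y)|/\sqrt{M(y)}\big)\,u(y)$, with $h(0)=0$.

**Algorithm 1** Skewness-calibrated LV

1. Form the residuals $y=w-\bar w\mathbf 1$.
2. Compute $u(y)$, $M(y)$ and $h(y)$.
3. **Return** $T_a(w)=\bar w-h(y)/k$.

The mass is close to $a$ when one observation dominates. It grows slowly as the skewness is spread over more observations. This growth creates a covariance with the sampling error that cancels the square of the correction.

## 5 THEORETICAL GUARANTEES

Define

$$\Xi_k(x)=\begin{cases}e^{-x},&x\le\log k,\\[2pt] \dfrac1{k(1+x-\log k)},&x>\log k.\end{cases}$$

**Theorem 1.** *There are universal constants $C_1,C_2>0$ such that, for all $k\ge4$ and $0<g\le1$,*

$$C_1\,\Xi_k(4/g)\le\varepsilon_{\rm ind}(g,k)\le C_2\,\Xi_k(4/g). \tag{3}$$

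*The lower bound holds even if (1) is required only for iid Bernoulli sequences. For every $0<a\le1/3$, Algorithm 1 satisfies*

$$R\le1+\phi_0^2s_0^2+\frac{37\phi_0}k-\Big(2a-3a^2-\frac{40\phi_0}{\sqrt{k-1}}\Big)L\quad\text{on }\mathcal I, \tag{4}$$

*and $R\le(1+a)^2$ on $\mathcal A$. If $g\le1/12$ and $k$ exceeds a universal constant, some $a\le2g$ attains the upper bound in (3).*

For example, take $a=1/5$ and let $k\to\infty$. Then (4) gives protection $0.28$ at premium $e^{-6}/4<0.00062$.

The lower bound integrates a differential inequality for the bias against a logarithmic cutoff (Appendix A). The upper bound writes $h$ as a mixture of clipped corrections and proves a deterministic leave-one-out inequality for each (Appendix B).

The next theorem shows that adaptivity removes the exponential saving. Put $m=\lceil k/3\rceil$ and $\beta_k=m/k-(1-1/m)^{k-m}$.

**Theorem 2.** *For all $k\ge4$ and $0<g\le1$,*

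$$g/80\le\omega_k\beta_k\,g\le\varepsilon_{\rm ad}(g,k)\le g, \tag{5}$$

*and $\omega_k\beta_k\to1/3-e^{-2}>0.197$. Moreover, fix $g$ and suppose that rules $T_k$ satisfy (2) with premiums $\varepsilon_k$, and satisfy (1) with the same premiums only for iid Bernoulli sequences. Then*

$$\liminf_{k\to\infty}\varepsilon_k\ge\frac g{5\log(8/g)}. \tag{6}$$

Thus protection $0.28$ requires a premium above $0.055$ under adaptivity, for large $k$. For small $g$ and large $k$, a single rule $T_a$ has optimal order in both models.

The proof uses a process whose plain mean is, apart from a negligible term, either exactly right or too small. When it is too small, the sample contains at most one nonzero value. Discounting that value increases the error to first order (Appendix C).

## 6 CONSEQUENCES FOR ASA-LV

**A fixed mass is suboptimal for independent data.** Fix $0<c<1$ and the number of pilot blocks. Let the contributions be iid Bernoulli$(\lambda/k)$. On samples with a fixed number $N$ of ones, the pilot is $O(1/k)$, so $kT\to N-c\mathbf 1\{N\ge1\}$. Poisson convergence and Fatou's lemma give

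$$\liminf_{k\to\infty}R\ge1+c^2\,\frac{1-e^{-\lambda}}\lambda-2ce^{-\lambda}. \tag{7}$$

Suppose (1) holds for all large $k$. Taking $\lambda=2\log(e^2/c)$ gives $\varepsilon\ge c^2/\{3\log(e^2/c)\}$. Letting $\lambda\to0$ gives $g\le2c+\varepsilon$. Hence the premium is at least of order $g^2/\log(1/g)$ for small $g$. At $c=\log(10)/3$, taking $\lambda=4$ gives $\varepsilon>0.11$.

**The adaptive loss persists under an exploration floor.** Let $0<\tau\le1/2$ and $c\ge0$. Suppose $T(0)=0$ and $kT(xe_t)\le(1-c)x$ for all $x>0$ and all $t$. Appendix C.3 constructs a binary benchmark, a fixed surrogate and a policy with $Q_t(i)\ge\tau/n$ for which

$$R\ge\frac{1-\beta_k+2c\beta_k}{1-\beta_k+1/k+2\tau/(1-\tau)}. \tag{8}$$

The three-block configuration of ASA-LV has pilot zero on $xe_t$, so it satisfies the hypothesis. With $c=\log(10)/3$ and $\tau=0.01$, the right side exceeds $1.34$ for large $k$. The policy in this example is not the uncertainty policy used in the ASA-LV experiments.

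**The deviation bound is retained.** Theorem 1 of Anonymous (2027) uses the aggregation rule only through $|T(w)-\bar w|\le c\,\mathrm{range}(w)/k$. Algorithm 1 satisfies this with $c=1/2$. That deviation bound therefore holds for our data-driven mass, including after terminal refitting.

## 7 DISCUSSION AND LIMITATIONS

With a fixed design and a large budget, protection against a dominant residual can be almost free in worst-case MSE. Under unrestricted adaptivity it has a proportional cost, whatever the rule.

The constants in (3) and (4) are not optimized, and we do not determine the best slope in (5). When protection is required only for iid data, a logarithmic gap remains between (6) and the upper bound $g$. The lower bounds concern rules that see only the contributions, so a procedure that also uses question identities or propensities may do better. Terminal refitting falls outside $\mathcal A$. Finally, Algorithm 1 has bounded mass and is not intended to give sub-Gaussian deviations at high confidence.

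## A PROOF OF THE LOWER BOUND IN THEOREM 1

### A.1 Stability of the rate

The function $\log\Xi_k$ is continuous with slope in $[-1,0]$. Hence

$$\Xi_k(x+d)\ge e^{-d}\,\Xi_k(x)\qquad(x,d\ge0). \tag{9}$$

If $1\le\gamma\le10$ and $(\gamma-1)\log k\le C_0$, then also

$$\Xi_k(\gamma x)\ge\min\{e^{-2C_0},1/20\}\,\Xi_k(x). \tag{10}$$

For $x\le2\log k$, this follows from (9). For $x>2\log k$, it follows from $1+\gamma x-\log k\le20(1+x-\log k)$.

### A.2 A differential inequality for the bias

Suppose $T$ satisfies (1) for iid Bernoulli$(p)$ sequences. Write $\lambda=kp$ and $B(\lambda)=\lambda-k\,\mathbb E_pT$, which is a polynomial. The Cramér–Rao inequality gives

$$R\ge(1-B')^2+\frac{B^2}{\lambda(1-\lambda/k)}.$$

Since $R$ is bounded, $B(0)=B(k)=0$. In particular $T(0)=0$. With $g'=g\omega_k$, the formula for $L$ in Section 3 gives

$$g'(1-\lambda/k)^{k-2}-\varepsilon\le2B'-B^2/\lambda .$$

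Multiply by $v^2$, where $v$ is Lipschitz, and integrate by parts. Since $-4vv'B-v^2B^2/\lambda\le4\lambda(v')^2$,

$$g'\int_0^k(1-\lambda/k)^{k-2}v^2\,d\lambda-4\int_0^k\lambda(v')^2\,d\lambda\le\varepsilon\int_0^kv^2\,d\lambda . \tag{11}$$

Take $x=4/g'+3$ and $v(\lambda)=(x-\log\max(\lambda,1))_+$, and put $\Delta=(x-\log k)_+$. The measure $(1-\lambda/k)^{k-2}d\lambda$ has mass $k/(k-1)$ and normalized mean one. Since $v\ge x-\lambda$, Jensen's inequality bounds the first term of (11) below by $g'(x-1)^2\ge4x+4$. Also $\int_0^k\lambda(v')^2\,d\lambda=x-\Delta$. The left side of (11) is therefore at least $4(1+\Delta)$.

Next use $v\le(x-\log\lambda)_+$. If $x\le\log k$, then $\int_0^kv^2\le2e^x$. Otherwise

$$\int_0^kv^2\le k(\Delta^2+2\Delta+2)\le2k(1+\Delta)^2.$$

In both cases $\varepsilon\ge2\,\Xi_k(x)$. Finally, $1/\omega_k\le10$ and $1/\omega_k-1\le30/\sqrt k$, so (9) and (10) give the lower bound in (3). ∎

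## B PROOF OF THE UPPER BOUND IN THEOREM 1

### B.1 Clipped corrections

For $0<\ell\le1$, let $h_\ell(y)$ be $u(y)$ clipped to $[-\ell\|y\|,\ell\|y\|]$. Thus $h_1=u$. Define

$$D_\ell(y)=\sum_iy_i\{h_\ell(y)-h_\ell(y^{(i)})\},\qquad G=D_1 .$$

These functions are even and homogeneous of degree two.

**Lemma 1.** *Let $\|y\|=1$ and $u=u(y)\ge0$. Then:*

1. *$G\ge\Omega(y)$;*
2. *$D_\ell\ge0$ if $\ell\ge u$;*
3. *$D_\ell\ge\ell(u-G)/2$ if $\ell<u$.*

*Proof.* If $y$ has one nonzero coordinate, then $u=G=\Omega=1$ and $D_\ell=\ell$, and the claims hold. Otherwise $u<1$ and every $|y_i|<1$.

Let $u_i=u(y^{(i)})$ and $\chi(x)=x/(1-x^2)$, which increases on $(-1,1)$. Direct calculation gives

$$u-u_i=\frac{y_i^2(y_i-u)}{1-y_i^2},\qquad \sum_iy_i^2(y_i-u)=0 . \tag{12}$$

So $G$ is the covariance of $y_i$ and $\chi(y_i)$ under the probability weights $y_i^2$:

$$G=\sum_iy_i^2(y_i-u)\{\chi(y_i)-\chi(u)\}=\sum_{i<j}y_i^2y_j^2(y_i-y_j)\{\chi(y_i)-\chi(y_j)\}.$$

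Every term is nonnegative, and the first form gives

$$G\ge\sum_{y_i<0}y_i^4. \tag{13}$$

*Claim 1.* Let $x=\max_i|y_i|$ and $r=\sqrt{1-x^2}$. We may assume $x>r$. In the second form, keep only the pairs containing the largest coordinate. The other coordinates have absolute value at most $r$ and total weight $r^2$. Hence

$$G\ge x^2r^2(x-r)\{\chi(x)-\chi(r)\}=(x-r)(x^3-r^3)\ge(x-r)^2=\Omega(y).$$

For the remaining claims, put $\ell_i=\ell\sqrt{1-y_i^2}$ and $\xi_i=h_\ell(y^{(i)})$. Thus $\xi_i$ is $u_i$ clipped to $[-\ell_i,\ell_i]$.

*Claim 2.* Here $h_\ell(y)=u$. By (12), it suffices to prove, for each $i$ with $y_i\neq0$,

$$y_i(u-\xi_i)\ge\chi(u)\,y_i^2(y_i-u).$$

- If $y_i>0$ and $u_i\ge-\ell_i$, then $\xi_i\le u_i$. The left side is at least $\chi(y_i)y_i^2(y_i-u)$, and monotonicity of $\chi$ gives the bound.
- If $y_i>0$ and $u_i<-\ell_i$, the left side is at least $y_iu$. The right side is at most $y_iu$, because $y_i(y_i-u)\le1-u^2$.
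- If $y_i<0$, then $u_i\ge u$, so $\xi_i=\min(u_i,\ell_i)\ge u(1-y_i^2)$. The left side is at least $-u|y_i|^3$, and the right side is at most this value.

*Claim 3.* Here $h_\ell(y)=\ell$. For $y_i>0$ we have $\xi_i\le\ell_i$. For $y_i<0$ we have $u_i\ge u>\ell_i$, so $\xi_i=\ell_i$. Using $z/2\le1-\sqrt{1-z}\le(z+z^2)/2$ on $[0,1]$,

$$D_\ell\ge\ell\sum_iy_i\Big(1-\sqrt{1-y_i^2}\Big)\ge\frac\ell2\Big(u-\sum_{y_i<0}|y_i|^5\Big).$$

Now apply (13). ∎

### B.2 Mixing the clipping levels

Let $\Psi(s)=s\phi(s)$. Its derivative is $\phi_0$ on $(0,s_0)$ and $\phi-\phi^2$ on $(s_0,1)$. Since $\phi$ is nonincreasing and at most $1/2$, the function $\Psi$ is increasing and concave. Therefore

$$\Psi(s)=\int\min(s,\ell)\,\nu(d\ell),\qquad h=\int h_\ell\,\nu(d\ell),$$

for a positive measure $\nu$ on $[s_0,1]$. This measure has total mass $\phi_0$ and an atom of mass $a-a^2$ at $1$. For $s_0<s\le1$,

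$$\int_{\ell<s}\ell\,\nu(d\ell)=\Psi(s)-s\Psi'(s)=s\phi(s)^2\le a^2 . \tag{14}$$

The last inequality holds because $(s\phi^2)'=\phi^2(1-2\phi)\ge0$.

**Lemma 2.** *Let $D(y)=\sum_iy_i\{h(y)-h(y^{(i)})\}$. For every $y$,*

$$h(y)^2-2D(y)\le\phi_0^2s_0^2\,M(y)-(2a-3a^2)\,\Omega(y).$$

*Proof.* Normalize so that $\|y\|=1$ and $u\ge0$. If $u\le s_0$, then $h^2\le\phi_0^2s_0^2$, and Lemma 1 gives $D\ge(a-a^2)G$. If $u>s_0$, Lemma 1 and (14) give

$$D\ge(a-a^2)G+\tfrac12u\phi(u)^2(u-G)\ge\big(a-\tfrac32a^2\big)G+\tfrac12h^2 .$$

In both cases, use $G\ge\Omega$. ∎

The mixture representation also shows that, for vectors of any dimensions,

$$|h(y)-h(y')|\le\phi_0\Big\{|u(y)-u(y')|+\big|\|y\|-\|y'\|\big|\Big\}. \tag{15}$$

For $y\neq0$, put $\pi_i=y_i^2/M(y)$. Then

$$|u(y)-u(y^{(i)})|=\pi_i|y_i-u(y^{(i)})|\le2\pi_i\|y\|,\qquad \|y\|-\|y^{(i)}\|\le\pi_i\|y\|.$$

Summing over $i$ gives

$$\sum_i|h(y)-h(y^{(i)})|\le3\phi_0\|y\| . \tag{16}$$

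### B.3 Centering and expectation

Write $X=W-\mu\mathbf 1$, $Y=W-\bar W\mathbf 1$ and $H=h(Y)$. Then $k(T_a-\mu)=\sum_iX_i-H$. We have $|H|\le\Psi(1)\|Y\|=a\|Y\|$ and $\mathbb E\|Y\|^2\le V$. Minkowski's inequality therefore gives $R\le(1+a)^2$ on $\mathcal A$.

Now suppose the coordinates are independent. Let $Z_i$ be the vector $W^{(i)}$ centered at its own mean, and put $H_i=h(Z_i)$. Since $\mathbb E[X_iH_i]=0$,

$$(R-1)V=\mathbb E\Big[H^2-2\sum_iX_i(H-H_i)\Big]. \tag{17}$$

**Recentering error.** We bound $E_i=|h(Y^{(i)})-H_i|$, which vanishes if $Y_i=0$. We have $Y^{(i)}=Z_i+\delta\mathbf 1$ with $\delta=-Y_i/(k-1)$. Put $d=Y_i^2/(k-1)$. Then

$$M(Y^{(i)})=M(Z_i)+d,\qquad u(Y^{(i)})-u(Z_i)=\frac{-d\,u(Z_i)+\delta\{3M(Z_i)+d\}}{M(Z_i)+d}.$$

By (15), $E_i\le\phi_0\{3|\delta|+2d/\|Y^{(i)}\|\}$. Since $\|Y^{(i)}\|\ge\sqrt d$, it follows that

$$E_i\le\frac{5\phi_0|Y_i|}{\sqrt{k-1}}\ \text{ always},\qquad E_i\le\frac{7\phi_0|Y_i|}{k-1}\ \text{ if }\|Y^{(i)}\|\ge\frac{|Y_i|}2 .$$

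At most one index fails the last condition, and that index satisfies $Y_i^2\le4\Omega(Y)$. Hence

$$\sum_i|Y_i|E_i\le\frac{7\phi_0\|Y\|^2}{k-1}+\frac{20\phi_0\,\Omega(Y)}{\sqrt{k-1}},\qquad\sum_iE_i\le6\phi_0\|Y\| .$$

**Conclusion of (4).** Substitute $X_i=Y_i+\bar X$ and use (16):

$$\sum_iX_i(H-H_i)\ge D(Y)-\frac{7\phi_0\|Y\|^2}{k-1}-\frac{20\phi_0\,\Omega(Y)}{\sqrt{k-1}}-9\phi_0|\bar X|\,\|Y\| .$$

Cauchy–Schwarz gives $\mathbb E|\bar X|\,\|Y\|\le V/k$. Insert these bounds in (17) and apply Lemma 2. Since $14/(k-1)+18/k\le37/k$, this proves (4).

### B.4 Choosing the parameter

Put $\eta=(20+5\log k)/\sqrt{k-1}$. If $\eta>1/2$, then $k$ is bounded by a universal constant and $\Xi_k(4/g)\ge g/(5k)$. If $g>1/12$, then $\Xi_k(4/g)\ge e^{-48}$. In either case the plain mean proves the upper bound in (3).

Otherwise let $x=4(1-\eta)/g\ge24$ and $a=2/(x-12)$, so that $a\le\min(1/6,2g)$. From $1/\phi_0\ge1/a-\frac12\log k$ and $\phi_0\le1/2$, we get $\phi_0\le a(1+\frac14\log k)$. The coefficient of $L$ in (4) is therefore at least

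$$2a(1-\eta)-3a^2\ge(1-\eta)(2a-6a^2)\ge4(1-\eta)/x=g .$$

Since $1/k\le s_0^2$, the premium in (4) is at most $38\phi_0s_0^2$. Checking the two possible values of $s_0$ gives

$$\phi_0s_0^2\le2\,\Xi_k(2/a-4)=2\,\Xi_k(x-16).$$

Finally, $\eta\log k$ is bounded, so (9) and (10) bound the premium by $C_2\,\Xi_k(4/g)$. ∎

## C PROOF OF THEOREM 2

### C.1 The adapted process

A *step of size* $J\ge1$ equals $J$ with probability $1/J$ and zero otherwise. It has mean one and variance $J-1$.

Fix any integer $2\le m<k$ and any $0<p<1$. Define $U_1,\dots,U_k$ as follows.

- The first step has size $1/(1-p)$.
- If $U_1\ne0$, all later steps have size one.
- If $U_1=0$ and $t\ge2$, put $S_{t-1}=U_1+\dots+U_{t-1}$. Step $t$ has size $\min(t,m)$ when $S_{t-1}=0$, and size $t-S_{t-1}$ otherwise.

Condition on $U_1=0$, an event of probability $p$. We always have $S_t\le t$, and once equality holds, it holds at all later times. There are thus three kinds of path: the zero vector, the spikes $me_t$ with $t>m$, and paths with $S_k=k$. The first two have conditional probabilities

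$$z=\frac1m\Big(1-\frac1m\Big)^{k-m},\qquad q_t=\frac1{m^2}\Big(1-\frac1m\Big)^{t-m-1}\frac{t-m}{k-m}.$$

Both formulas follow from telescoping products. Define

$$A_{m,t}=m(k-m)q_t=\frac{t-m}m\Big(1-\frac1m\Big)^{t-m-1},\qquad\beta=\frac mk-\Big(1-\frac1m\Big)^{k-m}.$$

Since $\mathbb E[k-S_k\mid U_1=0]=1$, we have $kz+(k-m)\sum_tq_t=1$. Consequently

$$\sum_{t>m}A_{m,t}=k\beta,\qquad\mathbb E[(k-S_k)^2\mid U_1=0]=k^2z+(k-m)^2\sum_tq_t=k(1-\beta). \tag{18}$$

**Lemma 3.** *Suppose $T$ satisfies (2). Put $r_t=kT(e_t)$ and $d_t=1-r_t^2$. For every $2\le m<k$,*

$$\sum_{t>m}A_{m,t}\,d_t\le\varepsilon k(1-\beta).$$

*Proof.* As in Appendix A.2, $T(0)=0$. Apply (2) to $W=U/m$. By (18),

$$m^2V=pk(1-\beta)+\frac{p^2}{1-p}.$$

Keep only the losses on the zero vector and the spikes, divide by $p$, and let $p\to0$. This gives

$$k^2z+\sum_tq_t(k-mr_t)^2\le(1+\varepsilon)k(1-\beta).$$

On the other hand,

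$$(k-mr_t)^2\ge(k-m)^2+2m(k-m)(1-r_t)\ge(k-m)^2+m(k-m)d_t .$$

Substitute this bound and use (18). ∎

### C.2 Conclusion of Theorem 2

**Proof of (5).** Consider the independent sequence that vanishes except at round $t$. There it equals $1$ with probability $p$ and $-p/(1-p)$ otherwise. Its mean is zero and $L=\omega_k$. Letting $p\to0$ in (1) gives $d_t\ge g\omega_k-\varepsilon$.

Lemma 3 and (18) now give $\beta(g\omega_k-\varepsilon)\le\varepsilon(1-\beta)$, that is, $\varepsilon\ge\omega_k\beta g$.

Take $m=\lceil k/3\rceil$, so that $x=m/k\in[1/3,1/2]$ and $\beta_k\ge x-e^{1-1/x}$. This function of $x$ is concave on that interval and exceeds $1/8$ at both endpoints. Hence $\omega_k\beta_k\ge1/80$. The limit of $\omega_k\beta_k$ follows from the definitions.

**Proof of (6).** Theorem 1 gives $\varepsilon_k>0$, and we may restrict to those $k$ with $\varepsilon_k\le1$. Letting $p\to0$ in (1) for Bernoulli$(p)$ sequences gives

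$$k^{-1}\sum_td_t\ge g\omega_k-\varepsilon_k.$$

Also $d_t\le1$, and so $k^{-1}\sum_t|d_t|\le3$.

Let $\delta=g/5$. Sum Lemma 3 over $\delta k\le m<k$ with weights $1/m$. The coefficient of $d_t$ is a Riemann sum. Uniformly in $t$, it equals $F(t/(\delta k))+o(1)$, where

$$F(x)=\int_1^{\max(x,1)}\frac{v-1}v\,e^{1-v}\,dv .$$

The function $F$ increases to $F_*=0.4036\ldots$, and $\int_0^\infty(F_*-F)\,dx=1$. Using $d_t\le1$ and comparing the sum with this integral,

$$\varepsilon_k\log(1/\delta)+o(1)\ge\frac1k\sum_tF\Big(\frac t{\delta k}\Big)d_t\ge F_*(g\omega_k-\varepsilon_k)-\delta .$$

Since $F_*g-\delta\ge g/5$ and $\log(1/\delta)+F_*\le\log(8/g)$, we obtain (6). ∎

### C.3 A binary benchmark with an exploration floor

Take $m=\lceil k/3\rceil$ and $p=1/2$. From the first time the process calls for a step of size one, use independent steps of size $1/(1-\tau)$ in all remaining rounds. This leaves the probabilities of the zero vector and the spikes $me_t$, $t>m$, unchanged. It adds at most $k\tau/(1-\tau)$ to the total variance, which is therefore at most

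$$\tfrac12k(1-\beta_k)+\tfrac12+\frac{k\tau}{1-\tau}. \tag{19}$$

Every step size $J_t$ now lies in $[1/(1-\tau),k]$.

Let $n$ be a multiple of $k$, let the correctly answered questions form a set $K$ of size $n/k$, and use the zero surrogate. At round $t$, spread probability $1/J_t$ uniformly over $K$ and the remainder uniformly over its complement. This policy is predictable and satisfies $Q_t(i)\ge\tau/n$. Its contributions are $W_t=\mu U_t$, with $\mu=1/k$.

For a rule as in (8), the zero vector and the spikes alone give

$$\frac{k^2\,\mathbb E(T-\mu)^2}{\mu^2}\ge\frac12\Big[k^2z+\sum_tq_t\{k-(1-c)m\}^2\Big]\ge\frac k2(1-\beta_k+2c\beta_k).$$

Dividing by (19) proves (8). ∎
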